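# Order-Optimal Regret of Distributed Social Sampling for Online Linear Optimization on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social sampling, an agent shows its neighbors one of $M$ options per round. We ask whether such messages suffice for distributed optimization when the sample is also the agent's decision, so that every message incurs a loss. Each of $N$ agents privately observes loss vectors in $[0,1]^M$, which are arbitrary but fixed in advance. Over $T$ rounds, each agent competes with the best single option for the network-average loss. On every known, fixed, strongly connected digraph of diameter $D$, we give a protocol with expected regret
$$O\big(\sqrt{DT\ln M}\big)+(M+D)\,\mathrm{polylog}(NMT).$$
On every connected undirected graph, regret of order $\min\{T,\sqrt{DT\ln M}\}$ is unavoidable even with unlimited free communication. On these graphs, for long horizons, watching the neighbors' choices is therefore as good as exchanging whole loss vectors, up to an absolute constant. On paths and cycles, an additive term nearly linear in $M$ is also necessary, which determines the minimax regret up to logarithmic factors for all horizons. With a larger additive term, the upper bound extends to unknown time-varying networks with a known flooding time, and hence to independent, jointly connected random networks.

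**Index Terms:** Social sampling; distributed online optimization; minimax regret; communication through actions; random networks.

## I. Introduction

Members of a social network seldom report their assessment of every alternative. They mention one, or they are seen to choose one. Social sampling models this by restricting each message to a single draw from a distribution held by the sender [1], [2]. Sarwate and Javidi [2] showed that such messages suffice to learn the histogram of the initial opinions. Liu, He and Fang [3] studied consensus and asymptotic normality of this algorithm on random directed networks. They motivated it by customers who score many products but discuss one at a time, and they closed by suggesting its use in distributed optimization.

Optimization brings two new difficulties. An agent may receive $M$ new scores in every round, while its sample carries at most $\log_2M$ bits. Moreover, a good decision is often close to a vertex of the simplex, where the sample carries almost no information. The agent can then speak only by making a poor choice. One would expect these restrictions to multiply the regret by a power of $M$. We show that, for linear losses fixed in advance, they cost only a constant factor and an additive term that is polylogarithmic in the horizon.

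Distributed online optimization is usually studied with a separate channel that carries real vectors [4], and nearly optimal regret is known in that setting [5]. With compressed messages, the leading term of the bounds in [6] grows polynomially with the compression ratio. The closest work on our loss model is the distributed experts problem of Jia et al. [7], where servers talk to a coordinator. Their protocols use about $M/\varepsilon^2$ bits for average regret $\varepsilon$, which corresponds to regret of order $\sqrt{MT}$ at a few bits per round. Their lower bound restricts the memory of the servers, which we do not. For i.i.d. data, Acharya et al. [8] sample from the iterates to make communication logarithmic in the dimension. Agents that pass only the names of options appear in [9], [10], where all agents face the same stochastic rewards. Signalling through costly actions is studied in repeated games [11] and in multi-player bandits [12]. To our knowledge, none of these works attains the full-communication regret for arbitrary private losses from observed choices alone.

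We obtain three results, all for loss sequences fixed in advance.

**(i)** We construct an algorithm, at first with common randomness, in which the samples of all agents have nearly the same law. This law is determined by the network-average losses. The messages needed to maintain it are carried by the samples, without changing their law (Theorem 4.1).

**(ii)** Without common randomness, we obtain regret $O(\sqrt{DT\ln M})+(M+D)\,\mathrm{polylog}(NMT)$ on every known, fixed, strongly connected digraph of diameter $D$. On unknown time-varying networks with known flooding time $D$, the factor $M+D$ becomes $NMD$ (Theorem 5.1). This covers the random networks of [3] (Corollary 1).

**(iii)** On every connected undirected graph, the leading term is optimal for long horizons, even among protocols with unlimited communication. On paths and cycles, the minimax regret is $\min\{T,\sqrt{DT}+M\}$ up to logarithmic factors (Theorem 6.1 and Corollary 2).

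Several tools are borrowed. We change decisions rarely by the shrinking dartboard rule [13]. We hide a bit in a random choice by masking it, as in steganography [14]. Exponential weights over mixtures go back to Cover [15], and synchronizing less often when there is more slack is familiar from distributed monitoring [16]. Common randomness is removed by Newman's argument [17]. The lower bounds use the block construction for delayed feedback [18], [5] and the complexity of set disjointness [19], [20]. The new step is to let exponential weights select the communication channel and its rate. The selected rate is high enough to keep an exact distributed sampler efficient, however concentrated the decisions become.

Section II gives the preliminaries, and Section III presents the model and the algorithm. Consensus is proved in Section IV, the regret bound in Section V, and the lower bounds in Section VI. Section VII concludes.

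### A. Notations

We write $[M]=\{1,\dots,M\}$. The simplex in $\mathbb R^M$ is $\Delta_M$, and option $m$ is identified with its vertex $\mathbf e_m$. Total variation distance is $d_{\rm TV}$. The letters $C$ and $c_0,c_1,\dots$ denote positive absolute constants, and all $O(\cdot)$ terms have absolute constants. We use Chernoff's bound in the form
$$\mathbb P(X<r)\le e^{-3r}\quad\text{if $X$ is binomial and } E[X]\ge 8r. \tag{1}$$

## II. Preliminaries

### A. Graph Theory

The network in round $k$ is a digraph $\mathcal G_k$ on $[N]$. An edge from $j$ to $i$ means that $i$ sees the sample of $j$. An undirected edge works in both directions.

In *flooding*, some agents start with the bit 1. In each round, an agent sends 1 if it started with 1 or has heard a 1, and sends 0 otherwise. The sequence $\{\mathcal G_k\}$ has *flooding time* $D$ if a 1 held by any agent at any time reaches all agents within $D$ rounds. In that case, $D$ rounds of flooding tell everyone whether some agent started with 1. A fixed strongly connected digraph of diameter $D$ has flooding time $D$.

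### B. Distributed Online Optimization

In round $k\in[T]$, agent $i$ chooses an option $Y_{i,k}$ and then observes its own loss vector $\ell_{i,k}\in[0,1]^M$. The objective is the average $\ell_k=\frac1N\sum_i\ell_{i,k}$, which no agent observes. The expected regret of agent $i$ is
$$R_i=E\Big[\sum_{k=1}^T\langle \ell_k,Y_{i,k}\rangle\Big]-\min_{m\in[M]}\sum_{k=1}^T\ell_k(m). \tag{2}$$
In the example of [3], $\ell_{i,k}$ lists the current scores that customer $i$ gives to the products. The customer should choose products that are good for the whole population, while seeing only the choices of its neighbors.

## III. Problem Setup

### A. Social Sampling Protocols

**Definition 3.1.** In a *social sampling protocol*, agent $i$ computes $P_{i,k}\in\Delta_M$ from its past losses, its past samples, and the labelled samples it has seen. It draws $Y_{i,k}\sim P_{i,k}$, independently of the other agents given the past. Its out-neighbors see $Y_{i,k}$, and nothing else is transmitted.

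Any update rule is allowed, and $P_{i,k}$ may be a vertex. The restriction is that every message is charged in (2). We use the following assumptions.

- **A1.** The losses and the graph sequence are fixed before the first round. The agents know $N,M,T\ge2$ and their own labels.
- **A2.** The sequence $\{\mathcal G_k\}$ has flooding time $D$. The agents know $D$, but need not know the graphs.
- **A2′.** The network is a fixed strongly connected digraph of diameter $D$, known to all agents.

Condition A2′ implies A2. The next condition is temporary and is removed in Section V.

- **A3.** The agents share a source of random variables, $2D$ divides $T$, and all losses are multiples of $1/T$.

Our two problems are to find a protocol with small regret, and to compare it with the best that unlimited communication can achieve.

### B. Algorithm Formulation

Assume A1, A2 and A3. Put $b=\lceil\log_2(NT^2+1)\rceil$ and
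$$K=\begin{cases}\lceil 2Mb/D\rceil+b&\text{under A2′},\\ NMb&\text{under A2 alone.}\end{cases}$$
Thus $K\ge b$, and under A2′ we have $DK\le2(M+D)b$.

**Lemma 3.1.** *Suppose each agent holds a vector in $\{0,\dots,T^2\}^M$. Suppose there are $K$ commonly known phases, each of $D$ consecutive rounds, in which every agent can broadcast one bit per round. Then all agents can compute the sum of the vectors.*

*Proof.* See Appendix A. ∎

**Plans.** Let $J=\lceil\log_2(T+1)\rceil$. A *carrier* is a triple $(u,v,j)$ with distinct $u,v\in[M]$ and $0\le j\le J$. It represents the distribution
$$c=(1-2^{-j-1})\mathbf e_u+2^{-j-1}\mathbf e_v .$$
This distribution is produced by playing $u$, except that with probability $2^{-j}$ a fair bit chooses between $u$ and $v$. That bit will carry a message.

A *plan* $a=(m,u,v,j)$ consists of a main option $m\in[M]$ and a carrier. Let $\pi$ be the distribution on plans with $\pi(a)\propto(MT)^{-2j}$, and put $\Lambda=-\ln\min_a\pi(a)$. Then
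$$4\le 2J\ln(MT)\le\Lambda\le\ln(2M^3)+2J\ln(MT)=O(\ln^2(MT)).$$
For a plan $a$ with carrier vector $c$, define
$$z(a)=\mathbf e_m+c,\qquad x(a)=(1-\Lambda^{-1})\mathbf e_m+\Lambda^{-1}c .$$
The plan is weighted according to $z(a)$ and played according to $x(a)$. The step size is
$$\eta=\min\Big\{\sqrt{\frac{\ln M}{DT}},\ \frac1{300DK\Lambda^2}\Big\}. \tag{3}$$

**Blocks.** Divide time into $n_*=T/(2D)$ blocks. Each block has a *control phase* of $D$ rounds, followed by a *data phase* of $D$ rounds. Let $L_{i,n}$ be the sum of the loss vectors of agent $i$ over the first $n$ blocks, and let $L_n=\frac1N\sum_iL_{i,n}$. Both are zero for $n\le0$.

At the start of block $n$, all agents know the following.

- A state $A_n$, which is either a plan or the symbol $\bot$, meaning that a plan is being sought. The state $A_1$ is drawn from $\pi$.
- A *table* $(\tau,L_\tau)$ with $\tau\le n-1$. Initially $\tau=0$.

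**Nominal samples.** The agents draw a common uniform variable $U_n\in[0,1]$ for each block and a common fair bit $B_k$ for each round. In round $k$, agent $i$ has a bit $y_{i,k}$, which is 0 unless Step 3 below prescribes it. If $A_n=(m,u,v,j)$, its *nominal sample* is
$$\begin{cases}
m,&U_n>1/\Lambda,\\
u,&2^{-j}/\Lambda<U_n\le1/\Lambda,\\
u\text{ if }y_{i,k}=B_k\text{, and }v\text{ otherwise},&U_n\le2^{-j}/\Lambda .
\end{cases} \tag{4}$$
If $A_n=\bot$, its nominal sample is the option $1+y_{i,k}$.

Block $n$ is *open* if $A_n=\bot$ or the third case of (4) holds. Everyone knows whether a block is open. In an open block, a nominal sample reveals $y_{i,k}$ to each agent that sees it.

Block $n$ consists of three steps.

**Step 1 (Consent).** Each agent, independently of the others, consents or objects to a candidate plan.

If $A_n=a\ne\bot$, the candidate is $a$. Agent $i$ consents with probability
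$$\exp\Big(-\frac\eta N\langle L_{i,n-1}-L_{i,n-2},z(a)\rangle\Big). \tag{5}$$

If $A_n=\bot$, let $m^*$ be the first minimizer of $L_\tau$, and put
$$s=2D(n-1-\tau),\qquad \tilde z(a)=z(a)-2\mathbf e_{m^*},\qquad d(a)=\sum_{m'\ne m^*}z(a)_{m'}\in[0,2].$$
The agents draw a common candidate from the distribution
$$\nu(a)=Z^{-1}\pi(a)\exp\big(-\eta\langle L_\tau,\tilde z(a)\rangle+\eta s\,d(a)\big), \tag{6}$$
where $Z$ normalizes. Agent $i$ consents with probability
$$\exp\Big(-\frac\eta N\big[\langle L_{i,n-1}-L_{i,\tau},\tilde z(a)\rangle+s\,d(a)\big]\Big). \tag{7}$$
This is at most 1, because every $g\in[0,s]^M$ satisfies
$$|\langle g,\tilde z(a)\rangle|=\Big|\sum_{m'\ne m^*}z(a)_{m'}(g_{m'}-g_{m^*})\Big|\le s\,d(a). \tag{8}$$

**Step 2 (Control phase).** The objections are flooded. In this phase, all agents have the same nominal sample and know it. An agent sends 0 by playing that option, and sends 1 by playing the next option in cyclic order. If nobody objected, $A_{n+1}$ is the candidate. Otherwise $A_{n+1}=\bot$. The new state takes effect in the next block.

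**Step 3 (Data phase).** All agents play their nominal samples. The data phases of open blocks are used to run the routine of Lemma 3.1 repeatedly. A run that starts in block $\tau'+1$ sums the vectors $TL_{i,\tau'}$. It ends with its $K$-th open block, and the table then becomes $(\tau',L_{\tau'})$. The first run starts in block 1, and each later run starts in the block after the previous one ends.

**Remark 3.1.** Spelling out the table once every $1/\eta$ rounds could cost about $M\eta T$. Balanced against the usual term $(\ln M)/\eta$, this gives a bound of order $\sqrt{MT}$, up to logarithms. The carriers remove this cost.

## IV. Consensus of the Sampling Distributions

Throughout this section, A1, A2 and A3 hold. Define the deterministic distributions
$$\mu_n(a)\propto\pi(a)e^{-\eta\langle L_n,z(a)\rangle},\qquad Q_n=\sum_a\mu_{n-2}(a)\,x(a)\in\Delta_M .$$
We will show that the samples in block $n$ essentially have law $Q_n$. The first lemma says that an outdated table never biases the plan.

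**Lemma 4.1.** *For every $n$ and every plan $a$,*
$$\mathbb P(A_n=a)=\mathbb P(A_n\ne\bot)\,\mu_{n-2}(a).$$

*Proof.* The claim holds for $n=1$, since $\mu_{-1}=\pi$. Assume it for $n$. Multiplying (5) over the agents gives
$$\mathbb P(A_n=a,\ A_{n+1}=a)=\mathbb P(A_n\ne\bot)\,\mu_{n-2}(a)\,e^{-\eta\langle L_{n-1}-L_{n-2},z(a)\rangle}.$$
As a function of $a$, this is proportional to $\mu_{n-1}(a)$.

Now condition on any history before block $n$ with $A_n=\bot$. By (6) and (7), the probability that $A_{n+1}=a$ is
$$Z^{-1}\pi(a)\,e^{-\eta\langle L_{n-1},\tilde z(a)\rangle}. \tag{9}$$
Since $z(a)-\tilde z(a)$ does not depend on $a$, this is also proportional to $\mu_{n-1}(a)$. Averaging over histories and adding the two contributions preserves the proportionality. Summing over $a$ identifies the constant. ∎

An outdated table can, however, slow the search for a plan. Let $\Gamma_n\ge0$ be the difference between the two smallest coordinates of $L_n$, and put
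$$h_n=\frac1\eta+\Gamma_n .$$
In one block, each order statistic of $L_n$ grows by an amount in $[0,2D]$. Hence
$$|h_n-h_{n'}|\le2D|n-n'|. \tag{10}$$
Call block $n$ *fresh* if its table satisfies $2D(n-1-\tau)\le h_\tau/\Lambda$. A clear leader thus permits an older table.

**Lemma 4.2.** *Given any history in which block $n$ is fresh and $A_n=\bot$, the probability that $A_{n+1}\ne\bot$ is at least $e^{-3}$.*

*Proof.* Put $\varphi(a)=\eta\langle L_\tau,\tilde z(a)\rangle$. Every option other than $m^*$ trails it by at least $\Gamma_\tau$, so $\varphi(a)\ge\eta\Gamma_\tau d(a)$. Freshness gives
$$\eta s\,d(a)\le\frac{d(a)+\eta\Gamma_\tau d(a)}{\Lambda}\le\frac{2+\varphi(a)}\Lambda .$$
Let $\psi(t)=\ln\sum_a\pi(a)e^{-t\varphi(a)}$ and $t_\pm=1\pm1/\Lambda$. By (8) and (9), the probability in question is at least
$$\frac{\sum_a\pi(a)e^{-\varphi(a)-\eta sd(a)}}{\sum_a\pi(a)e^{-\varphi(a)+\eta sd(a)}}\ \ge\ \exp\Big(-\frac4\Lambda+\psi(t_+)-\psi(t_-)\Big).$$

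A plan of the form $(m^*,m^*,v,J)$ has $\varphi\le\eta2^{-J-1}T\le1/2$ and prior mass at least $e^{-\Lambda}$. Thus $\psi(t_+)\ge-\Lambda-1$. The function $\psi$ is convex with $\psi(0)=0$, so $\psi(t_-)\le(t_-/t_+)\psi(t_+)$. Therefore
$$\psi(t_+)-\psi(t_-)\ge\frac2{\Lambda+1}\psi(t_+)\ge-2 .$$
The claim follows because $\Lambda\ge4$. ∎

The next lemma is the central one. Open blocks may become rare as the gap grows, but their frequency stays high enough to keep the table fresh.

**Lemma 4.3.** *With probability at least $1-3/T$, all blocks are fresh.*

*Proof.* We first bound the level $j$ of the carrier. Fix $n$ and let $j^*=\lceil\log_2(\eta h_n)\rceil$. Since $1\le\eta h_n\le1+T$, we have $0\le j^*\le J$.

Under $\mu_n$, the carrier is independent of the main option, and its weight is proportional to
$$(MT)^{-2j}\exp\big(-\eta[\langle L_n,c\rangle-\min\nolimits_mL_n(m)]\big).$$
The exponential factor is at most 1 for every carrier. For the carrier formed by the best option, the second best option and the level $j^*$, it equals $\exp(-\eta2^{-j^*-1}\Gamma_n)\ge e^{-1/2}$. Consequently,
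$$\mu_n(j>j^*)\le e^{1/2}M^2\sum_{r\ge1}(MT)^{-2r}\le\frac4{T^2}.$$
Let $\mathcal E_1$ be the event that $2^j\le2\eta h_{n-2}$ in every block $n$ with $A_n\neq\bot$. By Lemma 4.1, $\mathcal E_1$ fails with probability at most $4n_*/T^2$.

Next, put $w_\tau=\lceil32K\Lambda\eta h_\tau\rceil\le33K\Lambda\eta h_\tau$ for each $\tau\geq 0$. By (3),
$$2Dw_\tau\le\frac{h_\tau}{4\Lambda}. \tag{11}$$
Let $\mathcal E_2$ be the event that, whenever $\tau+w_\tau\le n_*$, at least $K$ of the variables $U_{\tau+1},\dots,U_{\tau+w_\tau}$ are at most $1/(4\Lambda\eta h_\tau)$. For each $\tau$, this count is binomial with mean at least $8K$. By (1) and $K\ge b$, the event $\mathcal E_2$ fails with probability at most $n_*/T^2$. Since $n_*\le T/2$, both events hold with probability at least $1-3/T$. Assume that they do.

For $\tau<n\le\min\{\tau+w_\tau,n_*\}$, inequalities (10) and (11) give $h_{n-2}\le2h_\tau$. By $\mathcal E_1$, such a block is open whenever $U_n\le1/(4\Lambda\eta h_\tau)$; blocks with $A_n=\bot$ are open in any case. By $\mathcal E_2$, a run that starts in block $\tau+1$ does not continue beyond block $\tau+w_\tau$.

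Consider now a block $n$ with table $(\tau,L_\tau)$, and suppose the current run started in block $\tau'+1$. Then $n\le\tau'+w_{\tau'}$. Either $\tau'=\tau=0$, or the previous run occupied blocks $\tau+1,\dots,\tau'$. In both cases $\tau\le\tau'\le\tau+w_\tau$, and so $h_{\tau'}\le2h_\tau$. By (11),
$$2D(n-1-\tau)\le2D(w_\tau+w_{\tau'})\le\frac{3h_\tau}{4\Lambda}.$$
Hence the block is fresh. ∎

**Theorem 4.1 (Consensus).** *Under A1, A2 and A3, the algorithm satisfies, for every agent $i$,*
$$\sum_{n=1}^{n_*}\ \sum_{k\text{ in block }n}d_{\rm TV}\big(E[Y_{i,k}],\,Q_n\big)\le85\,\eta DT+3 .$$

*Proof.* Call block $n$ *disturbed* if $A_n=\bot$ or $A_{n+1}=\bot$. In any other block nobody objects, so all samples are nominal.

Given $A_n=a\ne\bot$, the variable $U_n$ is uniform. The bit $B_k$ is independent of $(A_n,U_n,y_{i,k})$. By (4), the nominal sample therefore has law $x(a)$, whatever message it carries. Lemma 4.1 gives, for every option $m$,
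$$\mathbb P(Y_{i,k}=\mathbf e_m,\ \text{block }n\text{ undisturbed})\le\sum_a\mathbb P(A_n=a)\,x(a)_m\le Q_n(m).$$
The left side is also at most $\mathbb P(Y_{i,k}=\mathbf e_m)$. Summing over $m$ yields
$$d_{\rm TV}(E[Y_{i,k}],Q_n)\le\mathbb P(\text{block }n\text{ is disturbed}). \tag{12}$$

It remains to count the disturbed blocks. By (5), a plan is abandoned in a given block with probability at most $4\eta D$. The expected number of transitions from a plan to $\bot$ is thus at most $4\eta Dn_*=2\eta T$.

Since $A_1\ne\bot$, there are no more transitions from $\bot$ to a plan than from a plan to $\bot$. Lemma 4.2 then implies
$$e^{-3}\sum_n\mathbb P(A_n=\bot,\ \text{block }n\text{ fresh})\le2\eta T .$$
By Lemma 4.3, the expected number of blocks that are not fresh is at most $3n_*/T$. Each block has $2D$ rounds, so the sum of (12) over all rounds is at most
$$2D\big[2(1+e^3)\eta T+3n_*/T\big]\le85\,\eta DT+3 .\qquad∎$$

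## V. Regret Bound

The distributions $Q_n$ are governed by the standard analysis of exponential weights [21].

**Lemma 5.1.** *Under A1 and A3,*
$$\sum_{n=1}^{n_*}\langle L_n-L_{n-1},Q_n\rangle-\min_mL_{n_*}(m)\le\frac{1+\ln M}\eta+4\eta DT+1 .$$

*Proof.* See Appendix B. ∎

**Theorem 5.1 (Regret).** *Assume A1. Under A2′, there is a social sampling protocol, without common randomness, such that*
$$\max_iR_i\le C\Big(\sqrt{DT\ln M}+(M+D)\ln(NT)\ln^5(MT)\Big). \tag{13}$$
*Under A2 alone, there is a protocol that depends only on $N,M,T,D$ and satisfies (13) with $NMD$ in place of $M+D$.*

*Proof.* Suppose first that A3 holds. The losses lie in $[0,1]$, so Theorem 4.1, Lemma 5.1 and (3) give
$$R_i\le\frac{1+\ln M}\eta+89\,\eta DT+4=O\big(\sqrt{DT\ln M}+DK\Lambda^2\ln M\big). \tag{14}$$
The bounds on $K$ and $\Lambda$ turn this into the stated estimates. We now remove A3.

If $T\le2D$, the trivial bound $R_i\le T$ suffices. Otherwise, pad the horizon with zero losses up to a multiple of $2D$. This at most doubles $T$, and we keep the letter $T$ for the new horizon. Each agent rounds its losses down to multiples of $1/T$, which adds at most 1 to the regret.

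It remains to remove the common randomness, for which we follow [17]. Let $\omega$ contain all random variables used by the algorithm, including those used for consent. Given $\omega$, each sample is a deterministic function of its agent's observations.

An *instance* consists of a table of rounded losses, an admissible graph sequence of length $T$, and an agent. The number of instances is at most
$$I=N(T+1)^{NMT}2^{N^2T}.$$
For each instance, the realized regret is a function of $\omega$ with values in $[-T,T]$, and its mean obeys (14).

Draw $2^\sigma$ independent copies of $\omega$. By Hoeffding's inequality, the average regret over these copies exceeds its mean by more than 1 with probability at most $\exp(-2^\sigma/(2T^2))$. Take the least $\sigma$ with $2^\sigma>2T^2\ln I$, so that $\sigma=O(\ln(NMT))$. By the union bound, some list of $2^\sigma$ values of $\omega$ has excess at most 1 for every instance. Fix such a list as part of the protocol.

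Agent 1 now draws its first $\sigma$ samples uniformly from options 1 and 2. Each outcome is then flooded, with these two options serving as bits. After $\sigma(D+1)$ rounds, all agents know a uniformly random member of the list. They run the algorithm with it on the remaining losses, padded again with zeros. By A1, the remaining instance does not depend on the chosen member.

This adds at most $\sigma(D+1)+1$ to the regret, which is absorbed in the additive term. ∎

**Corollary 1 (Random networks).** *Let the losses be fixed in advance. Let the graphs $\mathcal G_k$ be independent of one another and of the agents' random draws. Suppose the agents know $N,M,T$, their labels, a number $p>0$ and an integer $H$ with the following property. In any $H$ consecutive rounds, the edges that are present with probability at least $p$ in at least one of those rounds form a strongly connected digraph. Then, with $D=H\lceil8(N+\ln T)/p\rceil$, there is a social sampling protocol such that*
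$$\max_iR_i\le C\Big(\sqrt{DT\ln M}+NMD\ln(NT)\ln^5(MT)\Big).$$

*Proof.* Start flooding from one agent, and divide time into periods of length $H$. Until everyone is informed, each period enlarges the informed set with conditional probability at least $p$. By (1), flooding is incomplete after $D$ rounds with probability at most $e^{-3(N+\ln T)}$.

Take a union bound over $N$ sources and $T$ starting times, and replace the graphs after the horizon by complete graphs. Then A2 holds with probability at least $1-1/T$. On this event, apply Theorem 5.1 conditionally on the graphs. The complementary event contributes at most 1. ∎

**Remark 5.1.** Assumption A2 of [3] implies the network condition of Corollary 1. Its weights lie in $[0,1]$, so a lower bound on a mean weight is also a lower bound on the probability that the edge is present.

**Remark 5.2.** With a common random source, the algorithm is explicit. The short list that replaces this source is obtained nonconstructively. In both versions, the samples are correlated across agents and rounds.

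## VI. Optimality

Fix a connected undirected graph of diameter $D$. Let $R^{\rm ss}$ be the infimum over social sampling protocols of the worst-case value of $\max_iR_i$ under A1. Define $R^{\rm full}$ in the same way for protocols that may also send arbitrary free messages to their neighbors after every round. Clearly $R^{\rm full}\le R^{\rm ss}$.

A set $S\subset[N]$ is *balanced* if $N/3\le|S|\le2N/3$. Its *boundary* consists of the agents, on either side, that have a neighbor on the other side. Let $\kappa$ be the smallest size of the boundary of a balanced set. Always $2\le\kappa\le N$, and $\kappa\le4$ on paths and cycles.

**Lemma 6.1 (see [19], [20]).** *Two parties hold sets $X,X'\subset[M]$ with $|X\cap X'|\le1$. Every randomized protocol that decides whether $X\cap X'$ is empty, with error probability at most $1/3$ on each such input, exchanges at least $c_0M$ bits in the worst case.*

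**Theorem 6.1 (Lower bounds).** *For every connected undirected graph and all $N,M,T\ge2$,*
$$R^{\rm full}\ge c_1\min\big\{T,\sqrt{DT\ln M}\big\}, \tag{15}$$
$$R^{\rm ss}\ge c_2\min\Big\{T,\ \sqrt{DT\ln M}+\frac M{\kappa\ln M}\Big\}. \tag{16}$$

*Proof.* For (15), take two agents at distance $D$. Every agent is at distance at least $\lceil D/2\rceil$ from one of them. Hence one of the two, say $i$, has a set $F$ of at least $N/2$ agents at that distance or more. Put
$$\delta=\min\{\lceil D/2\rceil,T\},\quad n=\lfloor T/\delta\rfloor,\quad r=\min\{n,\lfloor\log_2M\rfloor\},\quad q=\lfloor n/r\rfloor .$$

Label the options by strings in $\{0,1\}^r$, using every string at least once. Form $r$ consecutive groups, each consisting of $q$ intervals of length $\delta$, and toss a fair bit for each interval. During an interval of group $g$, all agents in $F$ give loss 1 to the options whose $g$-th digit differs from the tossed bit. All other losses are zero.

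Information about the current bit cannot reach $i$ in time to affect a choice within the interval. The expected loss of $i$ is therefore $|F|/(2N)$ in each of these rounds. The best option follows the majority of the bits in every group.

Let $S_q$ be a sum of $q$ independent random signs. From $E[S_q^2]=q$, $E[S_q^4]\le3q^2$ and Hölder's inequality, we have $E|S_q|\ge\sqrt{q/3}$. Since $q\ge n/(2r)$, the regret averaged over the tossed bits is
$$\frac{|F|}N\cdot\frac{\delta r}2\,E|S_q|\ge\frac\delta4\sqrt{\frac{nr}6}.$$
If $r=n$, then $\delta\sqrt{nr}\ge T/2$. Otherwise $\delta=\lceil D/2\rceil$ and $r=\lfloor\log_2M\rfloor$, so $\delta\sqrt{nr}\ge\sqrt{DTr}/2$. Some fixed outcome of the bits attains at least the average. This proves (15).

For (16), let $S$ be a balanced set with boundary size $\kappa$, and let $i\in S$ be a boundary agent. Put
$$T'=\min\Big\{T,\Big\lfloor\frac{c_0M}{4\kappa\log_2M}\Big\rfloor\Big\}.$$
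If $T'=0$, then $M/(\kappa\ln M)$ is bounded by an absolute constant, and (16) follows from (15). Suppose that $T'\ge1$ and that some protocol has $R_i\le T'/9$ for all loss sequences.

Given $X,X'$ as in Lemma 6.1, use the following losses in the first $T'$ rounds, and zero losses afterwards:
$$\ell_{j,k}=\mathbf 1-\frac N{3|S|}\mathbf 1_X\quad(j\in S),\qquad \ell_{j,k}=\mathbf 1-\frac N{3(N-|S|)}\mathbf 1_{X'}\quad(j\notin S).$$
These vectors lie in $[0,1]^M$, and their average is $\mathbf 1-(\mathbf 1_X+\mathbf 1_{X'})/3$. If $X\cap X'=\{m\}$, every other option is worse than $m$ by at least $1/3$ per round. The regret bound then forces $i$ to choose $m$ at least once in the first $T'$ rounds, with probability at least $2/3$.

The two parties simulate $S$ and its complement by exchanging the samples of the boundary agents. In each round, the first party also reports whether the sample of $i$ lies in $X$. At the end, the second party announces whether any sample of $i$ lay in both sets. This decides disjointness with error probability at most $1/3$. The number of bits exchanged is at most
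$$T'(\kappa\lceil\log_2M\rceil+1)+1\le3\kappa T'\log_2M<c_0M,$$
which contradicts Lemma 6.1. Thus $R^{\rm ss}\ge T'/9$. Together with (15), this gives (16). ∎

**Corollary 2 (Minimax regret).** *Assume A1, and let the network be a known connected undirected graph.*

*(a) If $\sqrt{DT\ln M}\ge(M+D)\ln(NT)\ln^5(MT)$, then*
$$c_1\sqrt{DT\ln M}\le R^{\rm full}\le R^{\rm ss}\le2C\sqrt{DT\ln M}.$$

*(b) On paths and cycles, for all $N,M,T\ge2$, the value $R^{\rm ss}$ is within a factor $\mathrm{polylog}(NMT)$ of $\min\{T,\sqrt{DT}+M\}$.*

*Proof.* The condition in (a) implies $D\ln M\le T$, so (a) follows from (13) and (15). For (b), the lower bound is (16) with $\kappa\le4$. For the upper bound, use $R^{\rm ss}\le T$ together with (13), noting that $D\le\sqrt{DT}$ when $D\le T$. ∎

**Remark 6.1.** Up to logarithmic factors, the condition in (a) reads $T\ge M^2/D+D$. Beyond this horizon, adding a channel of unlimited capacity to every edge improves the minimax regret by at most an absolute constant factor.

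## VII. Conclusions

For linear losses on the simplex that are fixed in advance, one sample per round can serve as both the decision and the only message of an agent. On every known connected undirected graph, and for long horizons, this attains the regret of unlimited communication up to an absolute constant. The polynomial dependence on the number of options is confined to an additive term, which is necessary up to logarithms on paths and cycles.

The protocol is more elaborate than the linear recursions of [2], [3], and its constants and logarithmic factors are large. The proof does not cover losses that react to past samples, or nonlinear convex losses evaluated at the sampling distribution. We also leave open the exact additive term on well-connected graphs and the optimal regret on directed or random networks.

## Appendix A: Proof of Lemma 3.1

Under A2, the input vectors can be written with $NMb$ bits in total. One phase floods one bit, in an order fixed by the labels. After $NMb$ phases, everyone knows every vector.

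Under A2′, each agent concatenates its coordinates into one integer, using $b$ bits per coordinate. Since $NT^2<2^b$, adding these integers causes no carry between coordinates. Number the available rounds consecutively, and fix a tree of shortest paths directed towards agent 1.

An agent at depth $t\ge1$ sends the $r$-th least significant bit of its subtree sum in round $r+D-t$. Its children sent their first $r$ bits in earlier rounds, so it can compute this bit. Agent 1 knows the total after $Mb+D$ rounds. Relaying the total along a tree of shortest paths directed away from agent 1 takes at most $Mb+D$ further rounds. Finally, $2(Mb+D)\le KD$. ∎

## Appendix B: Proof of Lemma 5.1

Let $\rho$ be a prior on a finite family of vectors $\xi\in\Delta_M$. Put $g_n=L_n-L_{n-1}\in[0,2D]^M$, and define
$$\rho_n(\xi)\propto\rho(\xi)e^{-\eta\langle L_n,\xi\rangle},\qquad \Phi_n=-\frac1\eta\ln\sum_\xi\rho(\xi)e^{-\eta\langle L_n,\xi\rangle}.$$
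By Jensen's inequality,
$$\Phi_n-\Phi_{n-1}=\frac1\eta\ln E_{\rho_n}\big[e^{\eta\langle g_n,\xi\rangle}\big]\ge E_{\rho_n}\langle g_n,\xi\rangle .$$
Over two blocks, each unnormalized weight is multiplied by a factor in $[e^{-4\eta D},1]$. Hence $\rho_n\ge(1-4\eta D)\rho_{n-2}$, and
$$E_{\rho_{n-2}}\langle g_n,\xi\rangle\le E_{\rho_n}\langle g_n,\xi\rangle+8\eta D^2 .$$
Sum over $n$ and use $\Phi_0=0$. For every member $\xi^*$ of the family, this gives
$$\sum_{n=1}^{n_*}E_{\rho_{n-2}}\langle g_n,\xi\rangle\le\Phi_{n_*}+4\eta DT\le\langle L_{n_*},\xi^*\rangle+\frac1\eta\ln\frac1{\rho(\xi^*)}+4\eta DT. \tag{17}$$

The measure $\mu_n$ is the product of two measures of this form. Let $m^\circ$ minimize $L_{n_*}$.

- For the main option, the prior is uniform. With $\xi^*=\mathbf e_{m^\circ}$, the right side of (17) is $L_{n_*}(m^\circ)+(\ln M)/\eta+4\eta DT$.
- For the carrier, take $(m^\circ,v,J)$ with any $v\ne m^\circ$. Its prior mass is at least $e^{-\Lambda}$, and its loss exceeds that of $m^\circ$ by at most $2^{-J-1}T\le1/2$. The right side of (17) is at most $L_{n_*}(m^\circ)+1/2+\Lambda/\eta+4\eta DT$.

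Combining the two bounds with weights $1-1/\Lambda$ and $1/\Lambda$ proves the lemma. ∎
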